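\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RB}{\mathbb R}
\newcommand{\EB}{\mathbb E}
\newcommand{\VM}{\mathcal V}
\newcommand{\IM}{\mathcal I}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Memory Cost of Stochastic ADMM:\\ Multipliers or Large Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic multiplier methods such as ADMM can minimize an average of $n$ nonsmooth convex functions on $\RB^p$ at the rate $1/t$ with a constant penalty parameter, where $t$ is the number of passes. They keep one multiplier per function, which takes memory of order $np$. Smoothing methods reach the same rate with a few vectors, but their penalty grows like $1/\epsilon$ for accuracy $\epsilon$. In this paper, we prove that every proximal method with the optimal rate must pay one of these two prices. In high dimension, with unit Lipschitz constant and unit radius, any randomized algorithm that keeps $S\ge p$ bits and uses penalties at most $\rho$ needs
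\[
\Omega\Big(\frac{\sqrt n}{\epsilon}\Big(1+\min\Big\{\frac1{\sqrt{\rho\epsilon}},\sqrt{\frac{np}{S}}\Big\}\Big)\Big)
\]
proximal steps when $\epsilon\ll1/\sqrt n$. When the first term of the minimum is the smaller one, an algorithm that stores $O(1)$ vectors matches this bound up to logarithms. Thus, for large $n$ and a constant penalty, the best rate without the multiplier table is $t^{-2/3}$. For monotone inclusions we show that it is $t^{-1/2}$.
\end{abstract}

\section{Introduction}
Many learning problems have the form
\begin{align}\label{eq:problem}
\min_{x\in\RB^p}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{align}
where each $f_i$ is a convex loss or regularizer and $n$ is large. The alternating direction method of multipliers (ADMM)~\cite{boyd} handles nonsmooth terms through their proximal maps. A method for large data sets should be economical both in passes over the data and in storage, and it is natural to ask whether these two goals conflict.

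For smooth losses they do not. Early stochastic ADMM methods~\cite{ouyang} use little memory and converge at the rate $1/\sqrt t$. SA-ADMM~\cite{zhong} improves the rate to $1/t$ with a table of $n$ gradients. Zhao, Li and Zhou~\cite{scas} asked for a method that is scalable in both respects, and replaced the table by the recomputation used in SVRG~\cite{svrg}. Zheng and Kwok~\cite{zheng} did the same with inner loops of constant length. This works because a gradient is determined by the point at which it is taken.

A multiplier of a nonsmooth term is not determined by the point. Accordingly, SDCA-ADMM~\cite{suzuki}, Point-SAGA~\cite{defazio} and stochastic PDHG~\cite{spdhg} all keep one dual variable per term. The known way to avoid this table without losing the rate is to smooth each $f_i$ by its Moreau envelope and then apply accelerated SVRG~\cite{ws16}. That is a quadratic penalty method, and its penalty is of order $1/\epsilon$. Multipliers were introduced in order to avoid such penalties~\cite{hestenes}. So the question of~\cite{scas} takes the following form for nonsmooth problems: can a method have the optimal rate, a constant penalty and small memory at the same time?

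Ryu~\cite{ryu} and Malitsky and Tam~\cite{mt} gave evidence that it cannot. A splitting iteration that uses fixed linear operations and calls each of $n$ resolvents once must keep $n-1$ vectors. However, this result concerns exact fixed points and gives no rate. It does not cover inner loops, randomization, adaptive parameters or compressed multipliers, which are the usual ways to save memory.

In this paper, we answer the question for all algorithms. The main contributions are as follows:
\begin{itemize}
\item We prove a lower bound relating the number of proximal steps, the memory and the largest penalty. It holds for randomized algorithms with arbitrary computation and arbitrary encodings. In particular, the optimal rate requires $\Omega(np)$ bits or a penalty of order $1/\epsilon$.
\item For convex problems the bound is tight up to logarithms, for every penalty and a wide range of memory sizes. With a constant penalty, giving up the table changes the rate from $1/t$ to $t^{-2/3}$.
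\item For monotone inclusions, giving up the table changes the rate from $1/t$ to $t^{-1/2}$, the rate of plain stochastic approximation. This is also tight up to logarithms.
\end{itemize}

\section{Background}
\subsection{Convex Functions and Monotone Operators}
We write $\|\cdot\|$ for the Euclidean norm. For a convex function $h$ and a \emph{penalty} $\sigma>0$, the Moreau envelope is $h^\sigma(w)=\min_y\{h(y)+\frac\sigma2\|y-w\|^2\}$, and the minimizer is $\prox_{h/\sigma}(w)$. The envelope is convex and $\sigma$-smooth, with gradient $\sigma(w-\prox_{h/\sigma}(w))$. If $h$ is $G$-Lipschitz, then $h-G^2/(2\sigma)\le h^\sigma\le h$. Standard facts about monotone operators can be found in~\cite{bc}.

A \emph{convex problem} is~\eqref{eq:problem} with $G$-Lipschitz convex $f_i$ and a minimizer $x_*$ of norm at most $D$. The error of $\hat x$ is $f(\hat x)-f(x_*)$.

A \emph{monotone problem} is $0\in M(x)=\frac1n\sum_iM_i(x)$. Here each $M_i$ is maximal monotone with values of norm at most $G$, and some solution has norm at most $D$. The error of $\hat x$ is
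\[
\Gap(\hat x)=\sup\{\ip{b}{\hat x-x}:\ \|x\|\le D,\ b\in M(x)\}.
\]
The resolvent with penalty $\sigma$ is $R_i^\sigma=(I+M_i/\sigma)^{-1}$. If $M_i=\partial f_i$, then $R_i^\sigma=\prox_{f_i/\sigma}$ and $\Gap(\hat x)\le f(\hat x)-f(x_*)$.

\subsection{ADMM}
ADMM minimizes $\frac1n\sum_if_i(y_i)$ subject to $x-y_i=0$ by repeating
\[
y_i\leftarrow R_i^\rho(x+\beta_i/\rho),\qquad
\beta_i\leftarrow\beta_i+\rho(x-y_i),\qquad
x\leftarrow\frac1n\sum_i(y_i-\beta_i/\rho).
\]
The multipliers $\beta_1,\dots,\beta_n$ form the table that we would like to remove.

We use the memory model of~\cite{ws19,marsden}. An \emph{$(S,\rho)$-algorithm} has a state of $S$ bits, and free access to the step number and to an unlimited random seed. At each step it makes a query $(i,w,\sigma)$ with $w\in\RB^p$ and $0<\sigma\le\rho$. It receives the exact vector $R_i^\sigma(w)$ and, for a convex problem, the value of $f_i$ there. The query and the final output are arbitrary measurable functions of the state, the step number and the seed. The next state is an arbitrary measurable function of these and the answer. The algorithm \emph{solves} a class of problems if on each of them its error is at most $\epsilon$ with probability at least $2/3$. One \emph{pass} is $n$ queries.

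\section{The Memory Cost of Stochastic ADMM}
The results are stated in terms of
\[
T=\frac{GD}{\sqrt n\,\epsilon},\qquad K=\frac{G^2}{\rho\epsilon},\qquad \rho_*=\frac{\sqrt n\,G}{D}.
\]
We assume $n\ge4$ and $T\ge1$. With no limit on memory or penalty, the optimal number of passes is $T$ up to logarithms~\cite{ws16}. The number $K$ measures how far $\rho$ is below the penalty used by smoothing. The penalty $\rho_*$ is the usual constant choice, which balances primal and dual distances and does not depend on $\epsilon$. For $\rho=\rho_*$ we have $K=T$.

We put $\Lambda=n+T+K$, and $\tilde O$ and $\tilde\Theta$ hide powers of $\log\Lambda$. All proofs are in the Appendix.

\subsection{General Convex Problems}
\subsubsection{Algorithms}
Two algorithms show that the lower bound is sharp. Both are assembled from known parts. They use a routine $\textsc{Svrg}(\{C_i\},\mu,x)$, given in Lemma~\ref{lem:svrg}, that solves $\mu(x^+-x)+\frac1n\sum_iC_i(x^+)=0$ for $x^+$.

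Algorithm~\ref{alg:table} keeps the table. It is the proximal method of multipliers~\cite{rock} with an SVRG inner loop, as in~\cite{scas}.

\begin{algorithm}[htb]
\caption{With multipliers}\label{alg:table}
\begin{algorithmic}
\STATE {\bfseries Initialize:} $x_0=0$, $\beta_{i,0}=0$, $\rho=\rho_*$
\FOR{$t=0$ {\bfseries to} $\lceil2T\rceil-1$}
\STATE Define $C_i(x)=\beta_{i,t}+\rho\,(x-R_i^\rho(x+\beta_{i,t}/\rho))$;
\STATE $x_{t+1}=\textsc{Svrg}(\{C_i\},\rho/n,x_t)$;
\STATE $\beta_{i,t+1}=C_i(x_{t+1})$ for all $i$;
\ENDFOR
\STATE {\bfseries Output:} the average $\bar x$ of $x_1,\dots,x_{\lceil2T\rceil}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:free} keeps $O(1)$ vectors. It smooths as in~\cite{ws16} and accelerates as in~\cite{catalyst}. Since the smoothing penalty $L$ may exceed $\rho$, each gradient $\nabla f_i^L(x)$ is computed from scratch by accelerated gradient descent (AGD), using only an admissible penalty $\sigma$.

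\begin{algorithm}[htb]
\caption{Without multipliers}\label{alg:free}
\begin{algorithmic}
\STATE {\bfseries Initialize:} $L=4G^2/\epsilon$, $\mu=L/n$, $\sigma=\min\{\rho,L/2\}$, $1/\sigma'=1/\sigma-1/L$
\STATE To evaluate $C_i(x)$: minimize $\chi(w)=\frac{\sigma'}2\|w-x\|^2-f_i^\sigma(w)$ by AGD from $w=x$, and return $\sigma'(w-x)$;
\STATE With $F=\frac1n\sum_if_i^L$, minimize $\Phi(x)=F^\mu(x)+\frac{\epsilon}{4D^2}\|x\|^2$ by AGD from $0$, using $\nabla F^\mu(x)=\mu\,(x-\textsc{Svrg}(\{C_i\},\mu,x))$;
\STATE {\bfseries Output:} $\textsc{Svrg}(\{C_i\},\mu,x)$ at the last iterate $x$
\end{algorithmic}
\end{algorithm}

\subsubsection{Complexity Analysis}
Part (a) of the following theorem is our main result.

\begin{theorem}\label{thm:convex}
There are absolute constants $c,C>0$ such that the following hold.
\begin{itemize}
\item[(a)] Let $T\ge C$, $p\ge C(GD/\epsilon)^4\log(GD/\epsilon)$ and $S\ge p$. Every $(S,\rho)$-algorithm that solves convex problems makes at least
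\[
c\,nT\Big(1+\min\big\{\sqrt K,\ \sqrt{np/S}\big\}\Big)
\]
queries.
\item[(b)] For every $\rho>0$, Algorithm~\ref{alg:free} solves convex problems with $O(p\log\Lambda)$ bits and $\tilde O(nT(1+\sqrt K))$ queries.
\item[(c)] For $\rho=\rho_*$, Algorithm~\ref{alg:table} solves convex problems with $O(np\log\Lambda)$ bits and $\tilde O(nT)$ queries.
\end{itemize}
\end{theorem}

This has two consequences:
\begin{itemize}
\item An algorithm that makes $O(T)$ passes must have $S=\Omega(np)$ or $\rho=\Omega(G^2/\epsilon)$. Up to logarithms, either resource alone is enough.
\item Increasing the memory from a few vectors to $np/K$ bits gains only logarithmic factors. For example, take $G=D=1$, $\epsilon=1/n$ and $\rho=\rho_*$. The complexity is $\tilde\Theta(n^{3/2})$ with the table, and $\tilde\Theta(n^{7/4})$ with $\sqrt n\,p$ bits.
\end{itemize}

The hard problem has two parts. The first is a \emph{gate} that keeps the components in step. It is built from sums of the largest hidden coordinates, and it forces an algorithm to make progress on a constant fraction of the components in each of $\Omega(T)$ rounds. The second is a \emph{lock} on each component. Unless the query carries the right multiplier, the proximal point is pulled into a region where the component gives no progress. The multiplier can be learned in about $\sqrt K$ queries, and it never changes. A method with the table learns it once. A method with little memory has to learn it again in every round.

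\subsection{Monotone Problems}
\subsubsection{Algorithm}
Algorithm~\ref{alg:table} applies to monotone problems without change. It can also be run without the table. We store $x_1,\dots,x_t$ and recompute $\beta_{i,t}$ with $t$ queries whenever it is needed. We call this \emph{replay}. A similar implicit representation is used for streaming matching in~\cite{assadi}.

\subsubsection{Complexity Analysis}
\begin{theorem}\label{thm:monotone}
\begin{itemize}
\item[(a)] Under the assumptions of Theorem~\ref{thm:convex}(a), every $(S,\rho)$-algorithm that solves monotone problems makes at least
\[
c\,nT\Big(1+\min\big\{K,\ \sqrt{np/S}\big\}\Big)
\]
queries.
\item[(b)] For $\rho=\rho_*$, Algorithm~\ref{alg:table} solves monotone problems with $O(np\log\Lambda)$ bits and $\tilde O(nT)$ queries. With replay it uses $O(Tp\log\Lambda)$ bits and $\tilde O(nT^2)$ queries.
\end{itemize}
\end{theorem}

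For $\rho=\rho_*$ and $S\le np/T^2$, the lower bound is of order $nT^2=G^2D^2/\epsilon^2$. This is the complexity of stochastic approximation~\cite{jnt}, which makes no use of the finite-sum structure.

\subsection{Comparison to Related Methods}
Table~\ref{tab} lists the cases in which the bounds match. To our knowledge, the best earlier lower bound in every row was the $\Omega(T)$ of Woodworth and Srebro~\cite{ws16}, which does not involve memory. The query complexity in the first row is their result.

\begin{table}[htb]
\caption{Optimal number of passes in high dimension. Lower limits on memory omit a factor $O(\log\Lambda)$.}\label{tab}
\begin{center}\small
\begin{tabular}{|c|c|c|c|}\hline
Problem & Largest penalty & Memory in bits & Passes\\ \hline\hline
convex & $G^2/\epsilon$ & $p\le S$ & $\tilde\Theta(T)$\\ \hline
convex or monotone & $\rho_*$ & $np\le S$ & $\tilde\Theta(T)$\\ \hline
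convex & any $\rho\le G^2/\epsilon$ & $p\le S\le np/K$ & $\tilde\Theta(T\sqrt K)$\\ \hline
convex & $\rho_*$ & $p\le S\le np/T$ & $\tilde\Theta(T^{3/2})$\\ \hline
monotone & $\rho_*$ & $Tp\le S\le np/T^2$ & $\tilde\Theta(T^2)$\\ \hline
\end{tabular}
\end{center}
\end{table}

The lifting bounds~\cite{ryu,mt,morin} give exact vector counts for structured fixed-point iterations. Our bounds give orders of magnitude for all algorithms. The memory lower bounds in~\cite{marsden,bzj,chenpeng,menart} concern a single function and compare with cutting-plane methods. They do not address the dependence on $n$ or the dimension-free rates studied here.

Our proofs borrow three ideas. Random directions are hidden from a proximal oracle as in~\cite{ws16}. The convex lock is the conjugate of a maximum of shifted linear functions, of the kind used against local oracles in~\cite{guzman}. Cutting a run into windows and taking a union bound over memory states goes back to Borodin and Cook~\cite{borodin}.

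\section{Conclusion}
In this paper, we have shown that the multiplier table of stochastic ADMM, unlike its gradient table, cannot be replaced by recomputation for free. A method with small memory must either use a penalty as large as that of smoothing or accept a slower rate, and we have determined that rate.

The lower bounds concern general components in high dimension. They do not apply to linear models, where a multiplier is a scalar. The oracle gives a subgradient at the proximal point but not at a prescribed point, which would correspond to an infinite penalty. We do not know whether the bounds survive if such subgradients are added, or whether the term $\sqrt{np/S}$ is sharp.

\begin{thebibliography}{99}\small
\bibitem{boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Found. Trends Mach. Learn.}, 2011.
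\bibitem{ouyang} H. Ouyang, N. He, L. Tran and A. Gray. Stochastic alternating direction method of multipliers. \emph{ICML}, 2013.
\bibitem{zhong} W. Zhong and J. Kwok. Fast stochastic alternating direction method of multipliers. \emph{ICML}, 2014.
\bibitem{scas} S.-Y. Zhao, W.-J. Li and Z.-H. Zhou. Scalable stochastic alternating direction method of multipliers. arXiv:1502.03529, 2015.
\bibitem{svrg} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.
\bibitem{zheng} S. Zheng and J. Kwok. Fast-and-light stochastic ADMM. \emph{IJCAI}, 2016.
\bibitem{suzuki} T. Suzuki. Stochastic dual coordinate ascent with alternating direction method of multipliers. \emph{ICML}, 2014.
\bibitem{defazio} A. Defazio. A simple practical accelerated method for finite sums. \emph{NIPS}, 2016.
\bibitem{spdhg} A. Chambolle, M. Ehrhardt, P. Richt\'arik and C.-B. Sch\"onlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. \emph{SIAM J. Optim.}, 2018.
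\bibitem{ws16} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.
\bibitem{hestenes} M. Hestenes. Multiplier and gradient methods. \emph{J. Optim. Theory Appl.}, 1969.
\bibitem{ryu} E. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. \emph{Math. Program.}, 2020.
\bibitem{mt} Y. Malitsky and M. Tam. Resolvent splitting for sums of monotone operators with minimal lifting. \emph{Math. Program.}, 2023.
\bibitem{bc} H. Bauschke and P. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2017.
\bibitem{ws19} B. Woodworth and N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. \emph{COLT}, 2019.
\bibitem{marsden} A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. \emph{COLT}, 2022.
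\bibitem{rock} R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. \emph{Math. Oper. Res.}, 1976.
\bibitem{catalyst} H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. \emph{NIPS}, 2015.
\bibitem{assadi} S. Assadi, A. Jambulapati, Y. Jin, A. Sidford and K. Tian. Semi-streaming bipartite matching in fewer passes and optimal space. \emph{SODA}, 2022.
\bibitem{jnt} A. Juditsky, A. Nemirovski and C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. \emph{Stochastic Systems}, 2011.
\bibitem{morin} M. Morin, S. Banert and P. Giselsson. Frugal splitting operators: representation, minimal lifting, and convergence. \emph{SIAM J. Optim.}, 2024.
\bibitem{bzj} M. Blanchard, J. Zhang and P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal. \emph{COLT}, 2023.
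\bibitem{chenpeng} X. Chen and B. Peng. Memory-query tradeoffs for randomized convex optimization. \emph{FOCS}, 2023.
\bibitem{menart} M. Menart, A. Nikolov and O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.
\bibitem{guzman} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 2015.
\bibitem{borodin} A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. \emph{SIAM J. Comput.}, 1982.
\bibitem{schmidt} M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. \emph{NIPS}, 2011.
\end{thebibliography}

\appendix
\section{Notations for Proof}
Rescaling the variable and the operators changes neither $T$ nor $K$. We therefore take $G=8$, $D=3$ in the lower bounds and $G=D=1$ in the upper bounds.

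Let $m=\lfloor n/2\rfloor$ and $d=\lfloor p/2\rfloor$, and write $x=(u,z)\in\RB^{p-d}\times\RB^d$. The construction has integer parameters $Q\ge1$ and $1\le J\le\sqrt n$. Put
\[
H=2Q+1,\qquad \omega=\frac1{\sqrt m\,H},\qquad \delta=\frac1{4H}.
\]
We assume that, for a sufficiently large absolute constant $C_1$,
\begin{align}\label{eq:dim}
d\ge C_1m^2H^4\log(mH).
\end{align}
If $a$ has independent uniform entries $\pm1/\sqrt b$ on $b$ coordinates and is zero elsewhere, Hoeffding's inequality gives, for fixed $y$,
\begin{align}\label{eq:hoeff}
\Pr(|\ip ay|>s)\le2\exp\big(-bs^2/(2\|y\|^2)\big).
\end{align}

\paragraph{The gate.}
For $e\in E=[m]\times[H]$, let $a_e\in\RB^{p-d}$ be independent vectors of this kind, supported on disjoint blocks of size $\lfloor d/(mH)\rfloor$. They are orthonormal. For integers $r\ge0$ and $0\le t\le H$, define
\begin{align*}
\xi_e(u)&=\sqrt{mH}\,\ip{a_e}{u},\\
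\Theta_r(u)&=\frac1m\max_{I\subseteq E,\ |I|\le rm}\ \sum_{e\in I}(\xi_e(u)-\delta),\qquad
X_{i,t}(u)=\sum_{s=1}^t(\xi_{i,s}(u)+\delta),\\
h_i^+(u)&=\max\Big\{5\|u\|-6,\ \ \omega\max_{1\le t\le H}\big[\Theta_{t-1}(u)-X_{i,t}(u)\big]\Big\},\\
h_i^-(u)&=\max\Big\{5\|u\|-6,\ \ \omega\max_{0\le t\le H}\big[\Theta_{t+1}(u)-X_{i,t}(u)-2\big]\Big\}.
\end{align*}

\paragraph{The keys.}
For $i\in[m]$ and $j\in[J]$, let the \emph{keys} $k_{i,j}$ be independent and uniform in $\{\pm1/\sqrt d\}^d$, and independent of the $a_e$. Let $\VM=\{v\in\RB^d:\|v\|\le5\}$, with projection $P_\VM$ and normal cone $\mathcal N_\VM$. Define
\[
\ell_{i,j}(v)=2-\frac jJ-\sqrt J\ip{k_{i,j}}v,\qquad v_i^*=\frac4{\sqrt J}\sum_{j=1}^Jk_{i,j}.
\]
The keys are \emph{regular} if $|\ip{k_{i,j}}{k_{i,j'}}|\le1/(4J)$ for all $i$ and $j\ne j'$. By~\eqref{eq:dim} and~\eqref{eq:hoeff}, this has probability at least $0.95$. Regular keys satisfy $\|v_i^*\|^2\le20$ and $\sqrt J\ip{k_{i,j}}{v_i^*}\ge3$, so
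\begin{align}\label{eq:vstar}
v_i^*\in\VM,\qquad \ell_{i,j}(v_i^*)\le-1.
\end{align}

\paragraph{The components.}
From $h_i^\pm$ and $k_{i,1},\dots,k_{i,J}$ we will build an operator $N_i$. The $n$ components are $N_1,\dots,N_m$, their images under the reflection $z\mapsto-z$, and the zero operator if $n$ is odd. A query to a reflected component is equivalent to a query to $N_i$, so we only consider the latter.

For a query $(i,(w_u,w_z),\sigma)$, put $\hat v=P_\VM(\sigma w_z)$. The query \emph{hits} the key $k_{i,j}$ if
\[
\sqrt J\,|\ip{k_{i,j}}{\hat v}|>\frac1{8J}.
\]
It \emph{opens} $i$ if it hits all $J$ keys of $i$.

\section{Lemmas for the Proof of Theorem~\ref{thm:convex}}
\begin{lemma}\label{lem:gate}
The functions $h_i^\pm$ are convex and $5$-Lipschitz. They satisfy $h_i^+\le h_i^-+2\omega$, and both equal $5\|u\|-6$ when $\|u\|\ge2$. There are a point $u_*$ with $\|u_*\|\le1$ and $h_i^-(u_*)=h_i^+(u_*)$ for all $i$, and subgradients $g_i\in\partial h_i^+(u_*)$, such that for all $u$
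\begin{align}\label{eq:test}
\frac1m\sum_i\ip{g_i}{u-u_*}>\omega\Big(\frac12-\frac1m\sum_i\xi_{i,H}(u)\Big).
\end{align}
\end{lemma}
\begin{proof}
By orthonormality, $\omega\Theta_r$ and $\omega X_{i,t}$ are $1$-Lipschitz. The second entry in the definition of $h_i^\pm$ is therefore convex and $2$-Lipschitz. It is nonpositive at $0$, hence at most $2\|u\|$, and $2\|u\|\le5\|u\|-6$ for $\|u\|\ge2$. The inequality $h_i^+\le h_i^-+2\omega$ follows from $\Theta_{t-1}\le\Theta_{t+1}$.

Let $c_t=1-2\delta(t-1)\in(\frac12,1]$ and $u_*=(mH)^{-1/2}\sum_{i,t}c_ta_{i,t}$. Then $\xi_{i,t}(u_*)=c_t$ and $\Theta_r(u_*)=\sum_{t\le\min\{r,H\}}(c_t-\delta)$. At $u_*$ we get $\Theta_{t-1}-X_{i,t}=-1-\delta$ for every $t\ge1$. We also get $\Theta_{t+1}-X_{i,t}-2\le-1-\delta$, with equality for $t=0$. Since $5\|u_*\|-6\le-1<-\omega(1+\delta)$, it follows that $h_i^\pm(u_*)=-\omega(1+\delta)$.

In particular, the affine piece of $h_i^+$ with $t=H$ and $I=[m]\times[H-1]$ is active at $u_*$. Let $g_i$ be its gradient. Then $\frac1m\sum_ig_i=-\frac\omega m\sum_i\nabla\xi_{i,H}$, and $c_H>\frac12$ gives~\eqref{eq:test}.
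\end{proof}

Given levels $t_1,\dots,t_m$, let $\IM=\{(i,t):t\le t_i\}$. Define $\tilde h_i^\pm$ like $h_i^\pm$, but with the restrictions $I\subseteq\IM$ and $t\le t_i$. These are convex minorants of $h_i^\pm$, and they depend only on the $a_e$ with $e\in\IM$. Call $u$ \emph{blind} if $\|u\|\ge4$, or if $|\xi_e(u)|\le\delta$ for all $e\notin\IM$.

\begin{lemma}\label{lem:trunc}
Let $0\le q<Q$. Suppose that $t_i=2q+2$ for at most $m/2$ indices $i$, and $t_i=2q$ for the others. If $u$ is blind, then $\tilde h_i^-(u)=h_i^-(u)$ for all $i$, and $\tilde h_i^+(u)=h_i^+(u)$ whenever $t_i=2q+2$.
\end{lemma}
\begin{proof}
If $\|u\|\ge4$, all these functions equal $5\|u\|-6$. Otherwise, indices outside $\IM$ contribute nonpositive terms to $\Theta_r(u)$, so the restriction $I\subseteq\IM$ changes nothing. As $|\IM|\le m(2q+1)$, the value $\Theta_r(u)$ is the same for all $r\ge2q+1$. Also, $X_{i,t}(u)$ is nondecreasing in $t$ for $t\ge t_i$. Hence in $h_i^-$ no term with $t>t_i$ exceeds the term $t=t_i$, because $t_i+1\ge2q+1$. The same holds in $h_i^+$ when $t_i-1=2q+1$.
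\end{proof}

We now define the convex lock. Let $N_i=\partial F_i$, where
\begin{align*}
\Psi_i(v)&=2\omega\max\{0,\ell_{i,1}(v),\dots,\ell_{i,J}(v)\},\qquad
\varphi_i(z)=\max_{v\in\VM}\{\ip vz-\Psi_i(v)\},\\
F_i(u,z)&=\max\{h_i^-(u)+\varphi_i(z),\ \ h_i^+(u)+\ip{v_i^*}z\}.
\end{align*}

\begin{lemma}\label{lem:lock}
Let the keys be regular. Then $N_i$ is maximal monotone with values of norm at most $8$, and it has the following properties.
\begin{itemize}
\item[(L1)] If $h_i^-(u)=h_i^+(u)$ and $g\in\partial h_i^+(u)$, then $(g,v_i^*)\in N_i(u,0)$.
\item[(L2)] Suppose that a query is answered with finite convex minorants $\tilde h_i^\pm$ in place of $h_i^\pm$. If the resulting point $(u,z)$ satisfies $\tilde h_i^\pm(u)=h_i^\pm(u)$, then this answer is the true answer.
\end{itemize}
If $16\rho\omega J^2\le1$, it also has the following property.
\begin{itemize}
\item[(L3)] Let $U\subseteq[J]$ be a nonempty set of indices of keys that a query to $i$ does not hit. Then the answer has $u=\prox_{h_i^-/\sigma}(w_u)$. The rest of the answer can be computed from the query, the value $h_i^-(u)$, and the keys $k_{i,j}$ with $j\notin U$ or $j=\min U$.
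\end{itemize}
\end{lemma}
\begin{proof}
We drop the index $i$. Each branch of $F$ is convex and $\sqrt{50}$-Lipschitz. By~\eqref{eq:vstar}, $\varphi(0)=0$. So under the hypothesis of (L1) the second branch is active at $(u,0)$, which proves (L1).

If a function $\tilde F\le F$ agrees with $F$ at $\prox_{\tilde F/\sigma}(w)$, then this point is also $\prox_{F/\sigma}(w)$. This proves (L2).

For (L3), let $(u,z)$ be the proximal point of the first branch, which is separable. By Moreau's identity, $z=w_z-v/\sigma$, where
\begin{align}\label{eq:dualprox}
v=\arg\min_{v'\in\VM}\Big\{\Psi(v')+\frac1{2\sigma}\|v'-\sigma w_z\|^2\Big\}.
\end{align}
The optimality condition reads $z=\zeta+\nu$ with $\zeta\in\partial\Psi(v)$ and $\nu\in\mathcal N_\VM(v)$. Thus $v=P_\VM(\sigma w_z-\sigma\zeta)$, and
\[
\sqrt J\,\|v-\hat v\|\le\sqrt J\,\sigma\|\zeta\|\le2\rho\omega J\le\frac1{8J}.
\]
It follows that $|\ell_j(v)-(2-j/J)|\le1/(4J)$ for $j\in U$. With $j_0=\min U$, we obtain $\ell_{j_0}(v)>0$ and $\ell_{j_0}(v)>\ell_j(v)$ for all other $j\in U$. These other pieces of $\Psi$ are inactive at $v$, so deleting them changes neither the solution of~\eqref{eq:dualprox} nor $\Psi(v)$. Hence $z$ and $\varphi(z)=\ip vz-\Psi(v)$ can be computed from the stated keys.

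The constant piece of $\Psi$ is also inactive. So $\zeta=2\omega\sum_j\pi_j\nabla\ell_j$ for a probability vector $\pi$ on the active indices. By~\eqref{eq:vstar}, $\ip{v-v^*}\nu\ge0$ and
\[
\varphi(z)-\ip{v^*}z\ \ge\ \ip{v-v^*}\zeta-\Psi(v)\ =\ -2\omega\sum_j\pi_j\ell_j(v^*)\ \ge\ 2\omega.
\]
Since $h^+\le h^-+2\omega$, the first branch agrees with $F$ at $(u,z)$. Therefore $(u,z)$ is the proximal point of $F$.
\end{proof}

The next two lemmas use only (L1)--(L3). Fix an $(S,\rho)$-algorithm and its seed. Suppose that it makes $QW$ queries, and divide them into $Q$ consecutive \emph{windows} of length $W$. A window is \emph{heavy} if its queries open more than $m/2$ different indices $i$.

\begin{lemma}\label{lem:memory}
Suppose that (L3) holds for regular keys, $W=\lfloor mJ/4\rfloor$, and $S\le md/(10^5J^2)$. The probability that the keys are regular and some window is heavy is at most $0.05$.
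\end{lemma}
\begin{proof}
Fix the $a_e$, a window, and a memory state at its start. Only the keys are now random. We simulate the window while maintaining a set of \emph{exposed} keys, which is initially empty. On a query to $i$ we do the following.
\begin{enumerate}
\item Expose every unexposed key of $i$ that the query hits. Each such exposure is called a \emph{guess}.
\item Let $U$ index the keys of $i$ that are still unexposed. If $U\ne\emptyset$, expose the key with index $\min U$ and answer by the rule in (L3). If $U=\emptyset$, compute the true answer.
\end{enumerate}
Every answer uses exposed keys only. The simulation is defined for all keys, and for regular keys it equals the true run from the fixed state.

All $J$ keys of an opened index are exposed, and step 2 exposes at most $W\le mJ/4$ keys in total. So a heavy window contains at least $r=\lceil mJ/4\rceil$ guesses.

Order the guesses by time and then by key index. There are at most $(WmJ)^r$ possible lists of the first $r$ pairs (time, key). Fix one list. Consider the modified simulation whose step 1 performs no test, and exposes the listed keys at the listed times. If the list is the actual list of the first $r$ guesses, the two simulations make the same queries up to the last listed time. In that case, in the modified simulation, each listed key is unexposed until its turn and is hit by the query made at that time.

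In the modified simulation, every query and every choice of a key to expose depends only on keys exposed earlier. Given these keys, an unexposed key is still uniform. By~\eqref{eq:hoeff} and $\|\hat v\|\le5$, it is hit with conditional probability at most $\gamma=2\exp(-d/(3200J^3))$. So the fixed list occurs with probability at most $\gamma^r$. By~\eqref{eq:dim} and $J^2\le n\le3m$, the probability of at least $r$ guesses is at most
\[
(WmJ\gamma)^r\le\exp\Big(-\frac{rd}{6400J^3}\Big)\le\exp\Big(-\frac{md}{25600J^2}\Big).
\]
The actual state at the start of a window depends on the keys, so we take a union bound over all $2^S$ states and all $Q$ windows. This gives at most $Q\exp(-md/(40000J^2))\le0.05$.
\end{proof}

\begin{lemma}\label{lem:progress}
Fix regular keys for which (L1)--(L3) hold, and let $\hat x$ be the output. The probability that no window is heavy and $\Gap(\hat x)\le\omega/3$ is at most $0.05$. Property (L3) is not needed if every query to $i$ is declared to open $i$.
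\end{lemma}
\begin{proof}
Now only the $a_e$ are random. We simulate the run with truncated functions. During window $q\in\{0,\dots,Q-1\}$, set $t_i=2q+2$ if $i$ has been opened in this window, counting the current query, and $t_i=2q$ otherwise. Abort if the window becomes heavy. Answer a query that opens $i$ with $\tilde h_i^\pm$ in place of $h_i^\pm$. Answer any other query by the rule in (L3), with $\tilde h_i^-$ in place of $h_i^-$. For the output, set $t_i=2Q$ for all $i$.

The set $\IM$ only grows, and the simulation never reads an $a_e$ with $e\notin\IM$. Given the past, each such $a_e$ therefore has its original distribution and is independent of the current simulated point. By~\eqref{eq:hoeff}, the probability that the $u$-part of some simulated answer or of the output is not blind is at most
\[
2(QW+1)\,mH\exp\Big(-\frac{\lfloor d/(mH)\rfloor}{512\,mH^3}\Big)\le0.05.
\]
The last inequality uses~\eqref{eq:dim} and $W\le mJ$, which holds for both values of $W$ that we use.

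Suppose that all these points are blind and that the true run has no heavy window. We show by induction that the two runs coincide. They make the same next query, so the simulation does not abort. If the query opens $i$, the answers agree by Lemma~\ref{lem:trunc} and (L2). Otherwise, Lemma~\ref{lem:trunc} shows that $\tilde h_i^-$ and $h_i^-$ have the same proximal point and the same value there, and the answers agree by (L3).

So $\hat x=(\hat u,\hat z)$ with $\hat u$ blind. In (L1), the vectors $v_i^*$ cancel between a component and its reflection. If $\|\hat u\|<4$, then $|\xi_{i,H}(\hat u)|\le\delta\le1/12$ for all $i$. We have $(\frac2n\sum_ig_i,0)\in M(u_*,0)$ and $2m/n\ge4/5$, so~\eqref{eq:test} gives
\[
\Gap(\hat x)>\frac45\cdot\frac5{12}\,\omega=\frac\omega3.
\]
If $\|\hat u\|\ge4$, put $y=\hat u/\|\hat u\|$. Then $(\frac{10m}{n}y,0)\in M(3y,0)$, which gives $\Gap(\hat x)\ge4$.
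\end{proof}

For the upper bounds, call an error or a probability \emph{negligible} if it can be made smaller than $\Lambda^{-k}$ for any prescribed constant $k$. A vector of norm $\Lambda^{O(1)}$ can be stored with negligible error in $O(p\log\Lambda)$ bits, by rounding it to a net of a ball. The next lemma is the argument of~\cite{svrg}, written for operators.

\begin{lemma}\label{lem:svrg}
Let $\|C_i(w)\|\le1$ and $\|C_i(w)-C_i(w')\|^2\le L\ip{C_i(w)-C_i(w')}{w-w'}$ for all $w,w'$. Let $\mu=L/n$, and let $L$, $1/L$ and $\|x\|$ be at most $\Lambda^{O(1)}$. The solution $x^+$ of $\mu(x^+-x)+\frac1n\sum_iC_i(x^+)=0$ can be found with negligible error and failure probability, using $O(1)$ stored vectors and $O(n\log\Lambda)$ evaluations of the $C_i$. The evaluations may have negligible errors.
\end{lemma}
\begin{proof}
The maps $V_i(w)=\mu(w-x)+C_i(w)$ satisfy the same inequality with $L'=(n+1)\mu$ in place of $L$. Let $V$ be their average, and let $\Delta(w)=\ip{V(w)}{w-x^+}\ge\mu\|w-x^+\|^2$. An epoch starts at $w_0$ and makes $13(n+1)$ steps
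\[
w_{s+1}=w_s-\eta\,[V_i(w_s)-V_i(w_0)+V(w_0)],\qquad \eta=\frac1{5L'},
\]
with $i$ uniform. The bracket has mean $V(w_s)$. Adding and subtracting $V_i(x^+)$ bounds its second moment by $2L'(\Delta(w_s)+\Delta(w_0))$. Hence
\[
\EB\|w_{s+1}-x^+\|^2\le\EB\|w_s-x^+\|^2-\tfrac85\eta\,\EB\Delta(w_s)+\tfrac25\eta\,\Delta(w_0).
\]
Start the next epoch at $w_s$, where $s$ is drawn in advance uniformly from $\{0,\dots,13(n+1)-1\}$. Summing over the epoch shows that $\EB\Delta$ is multiplied by at most $\frac{25}{104}+\frac14<\frac12$.

The first epoch starts at $x$, where $\Delta(x)\le1/\mu$. Even with negligible errors, all iterates stay within $4/\mu$ of $x$, so these errors add a negligible term to each inequality. We run $O(\log\Lambda)$ epochs and apply Markov's inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:convex}}
\begin{proof}[Proof of (a)]
Let the keys be regular. The objective $f$ is convex and even in $z$, so $f(u,z)\ge f(u,0)$. By Lemma~\ref{lem:gate} and its proof, $f(u,0)>0>f(u_*,0)$ for $\|u\|\ge2$. Thus $f$ has a minimizer of norm at most $2$, and the instance is a convex problem with $G=8$ and $D=3$.

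Let $H$ be the largest odd integer with $\omega\ge3\epsilon$. For $T\ge C$ we have $H\ge3$, $\omega\le6\epsilon$ and $Q=\Theta(T)$. The assumption on $p$ gives~\eqref{eq:dim}. Also $1/(\rho\omega)\ge K/384$. For a small absolute constant $c_1$, put
\[
J=\big\lfloor c_1\min\{\sqrt K,\sqrt{np/S}\}\big\rfloor.
\]
Since $S\ge p$, we have $J\le\sqrt n$.

Suppose that $J\ge2$. Then $16\rho\omega J^2\le1$ and $S\le md/(10^5J^2)$, and we take $W=\lfloor mJ/4\rfloor$. Consider an algorithm with at most $QW$ queries, padded to exactly $QW$. By Lemmas~\ref{lem:lock}--\ref{lem:progress}, for every seed, the probability that the keys are regular and $\Gap(\hat x)\le\epsilon$ is at most $0.1$. Regular keys have probability at least $0.95$. So there is a regular instance on which the algorithm achieves $\Gap(\hat x)\le\epsilon$ with probability less than $2/3$. As $f(\hat x)-f(x_*)\ge\Gap(\hat x)$, more than $QW=\Omega(nTJ)$ queries are needed.

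If the formula gives $J<2$, we use $J=1$ and $W=\lfloor m/2\rfloor$, and declare that every query opens its index. No window can be heavy, and Lemma~\ref{lem:progress} gives the bound $\Omega(nT)$ in the same way. The two cases together prove (a).
\end{proof}

\begin{proof}[Proof of (b)]
We use the following consequence of~\cite[Proposition 4]{schmidt}. Let $\psi$ be $\lambda$-strongly convex and $\kappa\lambda$-smooth. If the gradient errors have norm at most $\iota$, the iterates of AGD satisfy
\[
\psi(w_k)-\min\psi\le4(1-\kappa^{-1/2})^k(\psi(w_0)-\min\psi)+16\kappa\iota^2/\lambda.
\]
Rounding an iterate counts as a gradient error. In both uses below, $\kappa$, $\lambda^{\pm1}$ and the initial gap are at most $\Lambda^{O(1)}$. So the iterates have norm $\Lambda^{O(1)}$, and $O(\sqrt\kappa\log\Lambda)$ steps give negligible error.

The function $\chi$ is $\sigma'$-smooth and $(\sigma'-\sigma)$-strongly convex. Its condition number is $L/\sigma=\max\{2,4K\}$, and each gradient takes one query. At its minimizer $w$, the vector $b=\sigma'(w-x)$ satisfies
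\[
b=\nabla f_i^\sigma(w)\in\partial f_i(w-b/\sigma)=\partial f_i(x-b/L).
\]
This says that $b=\nabla f_i^L(x)$. So $C_i=\nabla f_i^L$ is evaluated with $\tilde O(1+\sqrt K)$ queries. These maps satisfy the hypotheses of Lemma~\ref{lem:svrg}, which computes $x^+=\prox_{F/\mu}(x)$.

The function $\Phi$ has condition number at most $1+2\mu/\epsilon=1+8T^2$. After $\tilde O(T)$ calls to \textsc{Svrg} we reach a point $x$ with $\Phi(x)\le\Phi(x_*)+\epsilon/4$. Then
\[
f(x^+)\le F(x^+)+\frac\epsilon8\le\Phi(x)+\frac\epsilon8\le\Phi(x_*)+\frac{3\epsilon}8\le f(x_*)+\frac{5\epsilon}8.
\]
The remaining errors and the total failure probability are negligible. The three nested loops store $O(1)$ vectors and make $\tilde O(nT(1+\sqrt K))$ queries.
\end{proof}

\begin{proof}[Proof of (c)]
The map $C_i$ in Algorithm~\ref{alg:table} is a translate of $\rho(I-R_i^\rho)$, so Lemma~\ref{lem:svrg} applies with $L=\rho=\sqrt n$ and $\mu=1/\sqrt n$. This gives the stated cost.

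First suppose that the steps are exact. Put $y_{i,t+1}=x_{t+1}-(\beta_{i,t+1}-\beta_{i,t})/\rho$. Then $\beta_{i,t+1}\in M_i(y_{i,t+1})$ and $\frac1n\sum_i\beta_{i,t+1}=\mu(x_t-x_{t+1})$. For any $x,b_1,\dots,b_n$ in the unit ball, define
\begin{align*}
\Gamma_t&=\frac1n\sum_i\big[\ip{\beta_{i,t+1}}{y_{i,t+1}-x}+\ip{b_i}{x_{t+1}-y_{i,t+1}}\big]\\
&=\mu\ip{x_t-x_{t+1}}{x_{t+1}-x}+\frac1{\rho n}\sum_i\ip{\beta_{i,t}-\beta_{i,t+1}}{\beta_{i,t+1}-b_i}.
\end{align*}
We apply $2\ip{a-a'}{a'-b}\le\|a-b\|^2-\|a'-b\|^2$ and sum over $t$. With $T'=\lceil2T\rceil$, this gives
\begin{align}\label{eq:tele}
\frac1{T'}\sum_{t<T'}\Gamma_t\le\frac1{T'}\Big(\frac\mu2+\frac1{2\rho}\Big)=\frac1{\sqrt n\,T'}\le\frac\epsilon2.
\end{align}
All vectors involved have norm $\Lambda^{O(1)}$. Outside an event of negligible probability, inexact steps and rounding therefore add a negligible term to~\eqref{eq:tele}, uniformly in $x$ and the $b_i$.

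Take $x=x_*$ and $b_i\in\partial f_i(\bar x)$, and let $\bar b=\frac1n\sum_ib_i$. The subgradient inequalities at $y_{i,t+1}$ and at $\bar x$ give $\Gamma_t\ge f(\bar x)-f(x_*)+\ip{\bar b}{x_{t+1}-\bar x}$. The last term averages to zero, so $f(\bar x)-f(x_*)\le\epsilon$.
\end{proof}

\section{Lemmas for the Proof of Theorem~\ref{thm:monotone}}
The convex lock keeps the keys in order by the shifts $j/J$ alone, which forces $J=O(\sqrt K)$. A monotone operator can keep them in order by a skew-symmetric term, which allows $J$ of order $K$.

We drop the index $i$. Define the convex functions
\[
\phi_j(u,v)=h^-(u)+\omega\,(2+6\ell_j(v))\quad(j\le J),\qquad \phi_{J+1}(u,v)=h^+(u).
\]
A probability vector $\pi\in\RB^{J+1}$ is an \emph{equilibrium at $(u,v)$} if it is supported on the indices $j$ that maximize
\[
\Pi_j=\phi_j(u,v)+3\omega\sum_{l=1}^{J+1}\operatorname{sign}(l-j)\,\pi_l.
\]
We define $(g,v)\in N(u,z)$ to mean that $v\in\VM$ and, for some equilibrium $\pi$ at $(u,v)$,
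\[
g\in(1-\pi_{J+1})\,\partial h^-(u)+\pi_{J+1}\,\partial h^+(u),\qquad
z\in-6\omega\sqrt J\sum_{j\le J}\pi_jk_j+\mathcal N_\VM(v).
\]

\begin{lemma}\label{lem:mlock}
Let the keys be regular. Then $N$ is maximal monotone with values of norm at most $8$, and it satisfies (L1) and (L2). If $12\rho\omega J\le1$, it also satisfies (L3).
\end{lemma}
\begin{proof}
The norm bound follows from $\|g\|\le5$ and $\|v\|\le5$. The pair $(g,z)$ is a subgradient at $(u,v)$ of $\sum_j\pi_j\phi_j$ restricted to $v\in\VM$. For two points of the graph, this gives
\[
\ip{g-g'}{u-u'}+\ip{v-v'}{z-z'}\ge\ip{\pi-\pi'}{\phi-\phi'}=\ip{\pi-\pi'}{\Pi-\Pi'}\ge0.
\]
The equality holds because the sign matrix is skew-symmetric. The last inequality holds because $\pi$ and $\pi'$ are equilibria. So $N$ is monotone.

For a fixed $\pi$, the resolvent equations $g=\sigma(w_u-u)$ and $v=\sigma(w_z-z)$ have the solution
\begin{align}\label{eq:mres}
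u=\prox_{((1-\pi_{J+1})h^-+\pi_{J+1}h^+)/\sigma}(w_u),\qquad
v=P_\VM\Big(\sigma w_z+6\sigma\omega\sqrt J\sum_{j\le J}\pi_jk_j\Big).
\end{align}
This solution is continuous in $\pi$, and hence so is $\Pi$. By Kakutani's theorem, some $\pi$ is supported on the maximizers of its own $\Pi$. Thus the resolvent is defined everywhere, and $N$ is maximal by Minty's theorem. The same arguments apply to any finite convex $h^\pm$, and after deleting some of the indices $j$.

For (L1), take $v=v^*$ and $\pi_{J+1}=1$. By~\eqref{eq:vstar}, $\Pi_j\le h^-(u)+\omega(2-6+3)<h^+(u)=\Pi_{J+1}$ for $j\le J$. So $\pi$ is an equilibrium, and $z=0$ is allowed.

For (L2), a minorant that agrees with $h^\pm$ at $u$ has its subdifferential at $u$ contained in $\partial h^\pm(u)$. The values $\Pi_j$ are unchanged. So the computed point lies in the true graph and solves the resolvent equations.

For (L3), consider the true answer and its equilibrium $\pi$. The projection in~\eqref{eq:mres} multiplies its argument by a number $\alpha\in(0,1]$. Since $\|\alpha\sigma w_z\|\le5+6\rho\omega\sqrt J\le10$, we have $\alpha\sigma w_z=\alpha'\hat v$ with $0\le\alpha'\le2$. Put $\tau=6\alpha\sigma\omega J\le\frac12$. For $j\in U$, the definitions of a hit and of regular keys give
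\[
\Big|\ell_j(v)-\Big(2-\frac jJ-\tau\pi_j\Big)\Big|\le\frac2{8J}+\frac\tau{4J}\le\frac3{8J}.
\]
Let $j_0=\min U$. For every $l>j_0$, the skew term in $\Pi_{j_0}$ exceeds that in $\Pi_l$ by at least $3\omega\pi_{j_0}\ge6\omega\tau\pi_{j_0}$. Using also $h^+\le h^-+2\omega$, we get
\begin{align*}
\Pi_{j_0}-\Pi_l&\ge6\omega\Big(\frac1J-\frac3{4J}\Big)>0\qquad(l\in U\setminus\{j_0\}),\\
\Pi_{j_0}-\Pi_{J+1}&\ge6\omega\Big(1-\frac3{8J}\Big)>0.
\end{align*}
So $\pi$ vanishes on $U\setminus\{j_0\}$ and at $J+1$. In particular, $u=\prox_{h^-/\sigma}(w_u)$. The answer is also the resolvent of the operator obtained by deleting these indices, and that resolvent is unique. In the reduced operator $h^-(u)$ is common to all $\Pi_j$, so $z$ depends only on the query and the remaining keys.
\end{proof}

\section{Proof of Theorem~\ref{thm:monotone}}
\begin{proof}[Proof of (a)]
We use the operators of Lemma~\ref{lem:mlock}, and first check that the instance has a solution. Let
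\[
Y(u)=\Big\{\frac1m\sum_ig_i:\ (g_i,v_i)\in N_i(u,0)\text{ for some }v_i\Big\}.
\]
A maximal monotone operator with bounded range has full domain. So $Y$ has a closed graph and nonempty convex values of norm at most $5$. By Lemma~\ref{lem:gate}, $Y(u)=\{5u/\|u\|\}$ for $\|u\|>2$. Therefore $u\mapsto u-Y(u)/5$ maps the ball of radius $3$ into itself, and Kakutani's theorem gives a point $u$ in this ball with $0\in Y(u)$. The vectors $v_i$ cancel between reflected pairs, so $0\in M(u,0)$.

We now repeat the proof of Theorem~\ref{thm:convex}(a) with
\[
J=\big\lfloor c_1\min\{K,\sqrt{np/S}\}\big\rfloor.
\]
For small $c_1$ this choice satisfies $12\rho\omega J\le1$, so (L1)--(L3) hold. Lemmas~\ref{lem:memory} and~\ref{lem:progress} apply without change and give the stated bound.
\end{proof}

\begin{proof}[Proof of (b)]
Inequality~\eqref{eq:tele} holds for maximal monotone $M_i$. Let $\|x\|\le1$ and $b_i\in M_i(x)$. Monotonicity gives $\ip{\beta_{i,t+1}-b_i}{y_{i,t+1}-x}\ge0$, and hence $\Gamma_t\ge\ip{\bar b}{x_{t+1}-x}$. Averaging over $t$ and taking the supremum over $x$ and the $b_i$ gives $\Gap(\bar x)\le\epsilon$.

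With replay, we apply the same deterministic rounding each time a multiplier is recomputed, so the iterates are unchanged. The algorithm then stores $O(T)$ vectors, and each of its $\tilde O(nT)$ evaluations of a map $C_i$ takes $O(T)$ queries.
\end{proof}

\end{document}
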